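# Sharp sampling and partition requirements for robust LTL control of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often and how precisely a controller must measure the state of a disturbed nonlinear system. The objective is any specification, such as a Linear Temporal Logic (LTL) formula, that can be enforced with robustness margin $\varepsilon$ from exact measurements. For bounded Lipschitz dynamics, a classical argument requires a sampling period and a measurement error of order $\varepsilon^2$. We prove that a period of order $\varepsilon$ and an error of order $\varepsilon^{3/2}$ suffice whenever the disturbance acts through finitely many convex sets that the control only rescales. This covers additive disturbances and all systems with finitely many control values. If the sum of these sets is a non-degenerate linear image of a fixed polytope, an error of order $\varepsilon$ suffices. The controller has memory and is built from the one using exact measurements.

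Examples show that none of these exponents can be improved within its class. The exponents $2$ and $3/2$ remain necessary, up to a logarithmic factor, when the measurement is the exact cell of a uniform cubic partition and the sampling rate is polynomial in $1/\varepsilon$. For a planar additive disturbance set, the worst-case precision is determined, up to a logarithmic factor, by its approximation by polygons.

## I. Introduction

Abstraction-based controllers observe a continuous system through two discretizations: they read the state once per sampling period, and they only read the cell of a partition that contains it [2], [3]. Both must be chosen before the synthesis starts. In their hierarchical approach to LTL synthesis, Meyer and Dimarogonas [1] point out how little is known about the choice of the sampling period. They take it proportional to the cell size, and they refine the cells until a controller is found.

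A natural benchmark for these choices is robust completeness [4], [5]: every specification that can be enforced with a margin $\varepsilon$ should remain enforceable after discretization. For continuous-time systems, the construction of [5] uses cells of width of order $\varepsilon^2$, hence about $\varepsilon^{-2n}$ cells in dimension $n$. The extremal aiming method from differential games [6] asks for the same measurement precision. These results leave open whether a controller really needs that much information.

We show that the answer depends on the geometry of the disturbance. The table gives the largest orders of the sampling period and of the measurement error that work for every system in each class. All dynamics are bounded and Lipschitz, and controllers are deterministic with unrestricted memory.

| Class of systems | Sampling period | Measurement error |
|---|---|---|
| General | $\varepsilon^2$ | $\varepsilon^2$ |
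| Finitely many disturbance sets (Assumption 4) | $\varepsilon$ | $\varepsilon^{3/2}$ |
| Non-degenerate polytopic sets (Assumption 5) | $\varepsilon$ | $\varepsilon$ |

Sufficiency in the first row is classical. Our first contribution is sufficiency in the other two rows. It is obtained with an interface that does not depend on the specification and repeats three steps.

1. Turn the measurements into an admissible disturbance that explains them.
2. Feed this disturbance to a simulated copy of the system, controlled from exact measurements.
3. Convert the simulated controls into one constant control per sampling period.

The second contribution is necessity in all three rows. A partition is more informative than an adversarial sensor, because the times at which the state changes cells carry information. We therefore also prove lower bounds for uniform partitions, in which faster sampling gains at most a logarithmic factor.

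Section II reviews the closest results. Section III states the problem and the assumptions. The interface is constructed in Section IV and the lower bounds are proved in Section V. Section VI applies the results to the disturbed unicycle of [1].

## II. Related work

Sound abstractions that tolerate a given measurement error are constructed in [3], [7]. Robust completeness is proved for discrete-time systems in [4] and for sampled-data control in [5]. The aspect ratio of a grid is optimized in [8], and lower bounds on the size of abstractions of autonomous systems are derived in [9]. These works concern the finite model used for synthesis or verification. We study the information available to the controller at run time, and our lower bounds hold however the controller was designed.

Steering a plant towards a simulated copy is the control with a guide of Krasovskii and Subbotin [6]; see also the interfaces of [10]. With a period $\tau$ and an error $\delta$, their argument gives a tracking error of order $\sqrt{\tau+\delta}$. Our construction improves this to $\tau+\delta^{2/3}$ under Assumption 4 and to $\tau+\delta$ under Assumption 5. The projection rule in Lemma 6(a) has the form of the regularized extremal shift of Osipov and Kryazhimskii [11], and the inequality behind it is the monotonicity of normal cones, as in Minty [12]. The improvement comes from measuring the tracking error by its distance to a small copy of the disturbance set. The scheduling step uses rounding by linear dependence, in the spirit of [13].

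The closest earlier result is due to Rote [14]. He considers a pursuer and an evader with the same speed constraint, the evader being observed with bounded error. Their distance can grow like the cube root of time for the Euclidean norm, and it can be kept bounded for a polyhedral norm. The exponent $2/3$ and the special role of polytopes thus already appear in that game, and our lower bounds use the same idea of two indistinguishable motions. We prove that these rates hold for nonlinear systems, state-dependent convex disturbance sets and arbitrary specifications. We also show that they fail for general systems, and we treat exact partitions and intermediate rates. The bound on the sampling period in Theorem 11(i) for $\gamma=0$ is a form of Cover's square-root regret bound for sequential prediction [15].

## III. Measurement requirements of LTL problems

We write $|\cdot|$ for the Euclidean norm and $\operatorname{conv}$ for the convex hull. For a nonempty compact convex set $W$, let $\Pi_W$ be the projection onto $W$ and let $Q_W(a)=a-\Pi_W(a)$. Both maps are $1$-Lipschitz, and
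$$\langle Q_W(a),\,w-\Pi_W(a)\rangle\le0\qquad\text{for all }w\in W.\tag{1}$$
Sets are compared in the Hausdorff distance. The constants denoted by $c$, $C$ or hidden in $O(\cdot)$ depend only on the system.

### A. System description

Consider
$$\dot z=f(z,u,d),\qquad z\in\mathbb R^n,\quad u\in\mathcal U,\quad d\in\mathcal D,\tag{2}$$
where $\mathcal U$ and $\mathcal D$ are compact and disturbance signals are measurable. The map $f$ is continuous, bounded by $M$ and $L$-Lipschitz in $z$. On a bounded workspace, any continuously differentiable $f$ has these properties after composition with the projection onto a large ball.

A *specification* consists of a set $Z_0$ of initial states and a set $\Gamma$ of curves $[0,\infty)\to\mathbb R^n$. The curves satisfying an LTL formula over regions of interest are one example.

**Definition 1.** A *$(\tau,\delta)$-controller* maps each measurement sequence $y_0,\dots,y_k$ to a control $u_k\in\mathcal U$, applied on $[k\tau,(k+1)\tau)$. It *enforces* the specification if every closed-loop trajectory from $Z_0$ belongs to $\Gamma$, for all disturbances and all measurements with $|y_k-z(k\tau)|\le\delta$.

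### B. Problem formulation

**Definition 2.** A specification is *$\varepsilon$-realizable* if, for some $\tau_0>0$, a $(\tau_0,0)$-controller has the following property. When it is applied from $Z_0$ to
$$\dot x=f(x,u,d)+e,\qquad|e(t)|\le\varepsilon,\tag{3}$$
every curve within uniform distance $\varepsilon$ of a closed-loop trajectory belongs to $\Gamma$. We call it an *ideal controller*.

The period $\tau_0$ may be arbitrarily small.

**Problem 3.** For which pairs $(\tau,\delta)$ is every $\varepsilon$-realizable specification enforced on (2) by some $(\tau,\delta)$-controller?

### C. Disturbance geometry

**Assumption 4.** There are a map $g$, weights $\lambda_i:\mathcal U\to[0,1]$ and nonempty compact convex sets $H_i(z)$ such that
$$\operatorname{conv}f(z,u,\mathcal D)=g(z,u)+\sum_{i=1}^m\lambda_i(u)H_i(z).\tag{4}$$
The maps $g$ and $H_i$ are bounded and Lipschitz in $z$, uniformly in $u$. We write $H(z)=\sum_iH_i(z)$.

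This holds in three common situations.

- The dynamics are separated, $f=f_1(z,u)+f_2(z,d)$. Take $m=1$ and $\lambda_1=1$.
- The set $\mathcal U$ is finite and $f$ is arbitrary. Take $g=0$ and the indicator functions of the control values as weights.
- The system is $f=f_0(z,d_0)+\sum_ju_jf_j(z,d_j)$, with $|u_j|\le1$ and $(d_0,d_1,\dots)$ ranging over a product set. Take as weights $1$ and the positive and negative parts of each $u_j$.

**Assumption 5.** Assumption 4 holds and $H(z)=G(z)P$, where $P$ is a fixed polytope and the matrices $G(z)$ satisfy $|G(z)p|\ge c|p|$ for all $z$ and $p$.

An additive disturbance in a box satisfies Assumption 5.

For a compact convex set $H$ contained in a plane, let $N_H(\varepsilon)$ be the least number of vertices of a convex polygon contained in $H$ and within distance $\varepsilon$ of $H$. Points and segments count as polygons.

## IV. A specification-independent interface

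In Sections IV-A to IV-C, Assumption 4 holds, $\varepsilon$ is sufficiently small, and
$$\varepsilon/2\le\tau\le\varepsilon,\qquad 0<\delta\le\varepsilon.\tag{5}$$
We write $z_k=z(k\tau)$. By (5), $|y_{k+1}-y_k|=O(\tau)$.

### A. Selecting a disturbance from an imprecise error

Extremal aiming selects the disturbance that is extremal in the direction of the measured tracking error. In general, this loses a term of first order in $\delta$. The next lemma obtains a smaller loss by replacing the error $a$ with $Q_W(a)$ for a small convex set $W$.

**Lemma 6.** *Suppose that one of the following holds:*

*(a) $\delta\le\varepsilon^{3/2}$;*

*(b) Assumption 5 holds and $\delta\le c_1\varepsilon$, for a suitable constant $c_1>0$;*

*(c) $H(z)=H$ is constant and contained in a plane, and $\delta\le\varepsilon/N_H(\varepsilon)$.*

*Then there are compact convex sets $W(y)$, contained in the ball of radius $C\varepsilon$ around the origin and $C\varepsilon$-Lipschitz in $y$, and points $V(y,\hat a)\in H(y)$ such that, whenever $|a-\hat a|\le\delta$,*
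$$\max_{v\in H(y)}\big\langle Q_{W(y)}(a),\,v-V(y,\hat a)\big\rangle\le\varepsilon^2+\varepsilon\,|Q_{W(y)}(a)|.\tag{6}$$

*Proof.* We omit $y$ and write $\Pi=\Pi_W$, $Q=Q_W$.

(a) Take $W=\varepsilon H$ and $V(\hat a)=\Pi(\hat a)/\varepsilon$. Applying (1) at $a$ and then at $\hat a$ gives, for $v\in H$,
$$\langle Q(a),\varepsilon v-\Pi(\hat a)\rangle\le\langle Q(a),\Pi(a)-\Pi(\hat a)\rangle\le\langle Q(a)-Q(\hat a),\Pi(a)-\Pi(\hat a)\rangle.$$
The two vectors in the last product add up to $a-\hat a$, so the product is at most $\delta^2/4$. The left side of (6) is therefore at most $\delta^2/(4\varepsilon)\le\varepsilon^2$.

(b) The polytope $P$ has finitely many faces, all compact. Hence there is $\eta>0$ such that any faces meeting a common set of diameter at most $\eta$ have a common point. Take $W=\varepsilon H$. If $c_1$ is small, all faces of $W$ within distance $\delta$ of $\Pi(\hat a)$ then have a common point $w$. Set $V(\hat a)=w/\varepsilon$.

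By (1), the face of $W$ that maximizes $\langle Q(a),\cdot\rangle$ contains $\Pi(a)$, which is within $\delta$ of $\Pi(\hat a)$. This face contains $w$, so the left side of (6) is zero.

(c) Let $H'$ be a polygon attaining $N=N_H(\varepsilon)$. Let $W$ be the Minkowski sum of centered segments of length $4\delta$: one parallel to each edge of $H'$, and two more in orthogonal directions of the plane. Its radius is at most $2\delta(N+2)\le6\varepsilon$. It is a polygon with at least four edges, each of length at least $4\delta$, and it turns by at most $\pi/2$ at each vertex.

Two disjoint faces of $W$ lie in two disjoint edges. Travel from one of these edges to the other along the side where the total turn is at most $\pi$. Every edge on the way has a nonnegative component along the direction bisecting this turn. At least one intermediate edge makes an angle of at most $\pi/4$ with that direction. The two faces are thus at distance at least $4\delta/\sqrt2>2\delta$.

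The faces within $\delta$ of $\Pi(\hat a)$ therefore intersect pairwise. Since $W$ is not a triangle, they share a vertex $w$. As in (b), $w$ maximizes $\langle Q(a),\cdot\rangle$ over $W$. Every edge normal of $H'$ is an edge normal of $W$, so the normal cone of $W$ at $w$ lies in the normal cone of $H'$ at some vertex. Take this vertex as $V(\hat a)$. It maximizes $\langle Q(a),\cdot\rangle$ over $H'$, so the left side of (6) is at most $\varepsilon|Q(a)|$. ∎

### B. Disturbance filter

The filter has a state $\xi_k$, with $\xi_0=y_0$. It processes period $k$ once $y_{k+1}$ is known, in $N_s=\lceil\tau/\varepsilon^2\rceil$ internal steps of length $\sigma=\tau/N_s\le\varepsilon^2$. Let $Q=Q_{W(y_k)}$ and $\zeta_0=\xi_k$. For $j=0,\dots,N_s-1$, compute
$$\hat a_j=y_k+\tfrac j{N_s}(y_{k+1}-y_k)-\zeta_j,$$
decompose $V(y_k,\hat a_j)=\sum_iv_{ij}$ with $v_{ij}\in H_i(y_k)$, and set
$$\zeta_{j+1}=\zeta_j+\sigma\Big(g(y_k,u_k)+\sum_i\lambda_i(u_k)v_{ij}+Q(\hat a_j)\Big).$$
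The outputs are $\xi_{k+1}=\zeta_{N_s}$ and the averages $\bar v_{i,k}=N_s^{-1}\sum_jv_{ij}\in H_i(y_k)$.

**Lemma 7.** *In each case of Lemma 6, for all controls, disturbances and admissible measurements, and uniformly in $k$,*
$$z_k-\xi_k=O(\varepsilon),\qquad\frac{\xi_{k+1}-\xi_k}\tau=g(y_k,u_k)+\sum_i\lambda_i(u_k)\bar v_{i,k}+O(\varepsilon).\tag{7}$$

*Proof.* During period $k$ the state is within $O(\varepsilon)$ of $y_k$. By (4), there are $v_i^*\in H_i(y_k)$ with
$$\frac{z_{k+1}-z_k}\tau=g(y_k,u_k)+\sum_i\lambda_i(u_k)v_i^*+O(\varepsilon).$$
Let $a_j=z_k+\frac j{N_s}(z_{k+1}-z_k)-\zeta_j$ and $q_j=Q(a_j)$. Then $|a_j-\hat a_j|\le\delta$, and
$$a_{j+1}-a_j=\sigma\Big(\sum_i\lambda_i(u_k)(v_i^*-v_{ij})-q_j+O(\varepsilon)\Big).$$
The numbers $\max_{v\in H_i(y_k)}\langle q_j,v-v_{ij}\rangle$ are nonnegative, and their sum is the left side of (6). Since $0\le\lambda_i\le1$,
$$\Big\langle q_j,\sum_i\lambda_i(u_k)(v_i^*-v_{ij})\Big\rangle\le\varepsilon^2+\varepsilon|q_j|.$$
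Moreover, $|q_{j+1}|\le|q_j+a_{j+1}-a_j|$, because $a_j-q_j\in W(y_k)$. Squaring gives
$$|q_{j+1}|^2\le|q_j|^2+2\sigma\big(\varepsilon^2+C\varepsilon|q_j|-|q_j|^2\big)+C\sigma^2(1+|q_j|^2)\le(1-\sigma)|q_j|^2+C\sigma\varepsilon^2.\tag{8}$$

Let $\rho_k$ be the distance from $z_k-\xi_k$ to $W(y_k)$. Iterating (8) yields $|q_{N_s}|^2\le(1-\tau/2)\rho_k^2+C\tau\varepsilon^2$. Replacing $W(y_k)$ by $W(y_{k+1})$ changes a distance by $O(\varepsilon\tau)$, so
$$\rho_{k+1}^2\le(1+\tau/4)|q_{N_s}|^2+C\tau\varepsilon^2\le(1-\tau/4)\rho_k^2+C\tau\varepsilon^2.$$
Since $\rho_0=O(\varepsilon)$, all $\rho_k$ and all $q_j$ are $O(\varepsilon)$. The bound on the radius of $W(y_k)$ gives the first part of (7). The bound $Q(\hat a_j)=O(\varepsilon)$ gives the second. ∎

### C. Simulation and scheduling

Fix an ideal controller. The interface simulates it on (3), with state $x$ and $x_k=x(k\tau)$. The simulated control may switch much faster than the real one, and a disturbance can only be estimated after it has acted. The interface therefore keeps two buffers.

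- A finitely supported positive measure $\alpha_k$ on $\mathcal U$, of mass $n+m$, stores controls that were simulated but not yet applied.
- For each $i$, a point $b_{i,k}\in H_i(y_k)$ stores the average of disturbances that were estimated but not yet simulated. Its weight is $s_{i,k}=n+m+1-\int\lambda_i\,d\alpha_k$, which lies in $[1,n+m+1]$.

Choose $\alpha_0$ and $b_{i,0}$ arbitrarily, and $x_0\in Z_0$ within $\delta$ of $y_0$. Period $k$ consists of the following steps.

*1) Simulation.* Run (3) with the ideal controller on $[k\tau,(k+1)\tau]$, with the constant perturbation $e_k=(L+2)(y_k-x_k)$. The sampling instants of the ideal controller split this period into subintervals, on each of which its control $u$ is constant. On each of them, choose a piecewise constant disturbance such that $f(y_k,u,d(\cdot))$ has mean
$$g(y_k,u)+\sum_i\lambda_i(u)b_{i,k}.$$
This is possible by (4). Let $\mu_k$ be the probability measure giving the fraction of the period spent at each control value, and let $\kappa_{i,k}=\int\lambda_i\,d\mu_k\le1$.

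*2) Scheduling.* By Carathéodory's theorem, $\alpha_k+\mu_k$ can be replaced by a measure with at most $n+m+1$ atoms that has the same mass $n+m+1$ and the same integrals of $g(y_k,\cdot),\lambda_1,\dots,\lambda_m$. Some atom has mass at least $1$. Apply it to (2) as $u_k$, and remove one unit of its mass to obtain $\alpha_{k+1}$. Then $s_{i,k+1}=s_{i,k}-\kappa_{i,k}+\lambda_i(u_k)$.

*3) Filtering.* When $y_{k+1}$ arrives, run the filter. The point
$$\frac{(s_{i,k}-\kappa_{i,k})\,b_{i,k}+\lambda_i(u_k)\,\bar v_{i,k}}{s_{i,k+1}}$$
is a convex combination of points of $H_i(y_k)$. Let $b_{i,k+1}$ be its projection onto $H_i(y_{k+1})$, which moves it by $O(\varepsilon)$.

The control $u_k$ depends only on $y_0,\dots,y_k$, so these steps define a $(\tau,\delta)$-controller.

**Lemma 8.** *In each case of Lemma 6, $|e_k|\le C\varepsilon$ for all $k$ and $|z(t)-x(t)|\le C\varepsilon$ for all $t\ge0$. The constant does not depend on the ideal controller.*

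*Proof.* Define
$$F_k=\int g(y_k,\cdot)\,d\mu_k+\sum_i\kappa_{i,k}b_{i,k},\qquad S_k=\int g(y_k,\cdot)\,d\alpha_k-\sum_is_{i,k}b_{i,k}.$$
The vectors $S_k$ are uniformly bounded. Steps 2 and 3, together with (7), give
$$S_{k+1}-S_k=F_k-g(y_k,u_k)-\sum_i\lambda_i(u_k)\bar v_{i,k}+O(\varepsilon)=F_k-\frac{\xi_{k+1}-\xi_k}\tau+O(\varepsilon).$$
Step 1 gives $x_{k+1}-x_k=\tau(F_k+e_k+\vartheta_k)$, where for small $\tau$
$$|\vartheta_k|\le L\big(|x_k-y_k|+\tau(M+|e_k|)\big)\le(L+1)|x_k-y_k|+O(\varepsilon).$$
Let $E_k=\xi_k-x_k+\tau S_k$. The terms $F_k$ cancel, so
$$E_{k+1}=E_k-\tau e_k-\tau\vartheta_k+O(\tau\varepsilon).$$
By Lemma 7, $y_k-x_k=E_k+O(\varepsilon)$. Hence $|E_{k+1}|\le(1-\tau)|E_k|+C\tau\varepsilon$. Since $E_0=O(\varepsilon)$, all $E_k$ are $O(\varepsilon)$, and so are $e_k$ and $z_k-x_k$. Both states move by $O(\varepsilon)$ within a period. ∎

### D. Sufficient sampling period and precision

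**Theorem 9.** *There is $c>0$, depending only on system (2), with the following property. For every $\varepsilon\in(0,1]$, every $\varepsilon$-realizable specification is enforced by a $(\tau,\delta)$-controller in each of these cases:*

*(i) $\tau\le c\varepsilon^2$ and $\delta\le c\varepsilon^2$;*

*(ii) Assumption 4 holds, $\tau\le c\varepsilon$ and $\delta\le c\varepsilon^{3/2}$;*

*(iii) Assumption 5 holds, $\tau\le c\varepsilon$ and $\delta\le c\varepsilon$;*

*(iv) Assumption 4 holds with $H(z)=H$ constant and contained in a plane, $\tau\le c\varepsilon$ and $\delta\le c\varepsilon/N_H(c\varepsilon)$.*

*Proof.* We may assume $\delta>0$. For (ii)–(iv), use the interface at the scale $\varepsilon'=c'\varepsilon$, where $c'$ is small enough that the bounds of Lemma 8 are at most $\varepsilon$. If $c$ is small, the corresponding case of Lemma 6 holds at this scale, and $\tau,\delta\le\varepsilon'$. By ignoring some samples, we may replace $\tau$ with a multiple in $[\varepsilon'/2,\varepsilon']$, so that (5) holds. By Lemma 8, $x$ is a closed-loop trajectory of (3) from $Z_0$, and $z$ stays within $\varepsilon$ of it. Thus $z\in\Gamma$.

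Case (i) is the extremal aiming argument of [6], which we recall. Simulate (3) from $x_0$ as above, with $p_k=y_k-x_k$ and $e_k=(L+2)p_k$. Apply a control $u_k$ minimizing $\max_d\langle p_k,f(x_k,u,d)\rangle$. In the simulation, answer each control value $u'$ with a disturbance $d'$ maximizing $\langle p_k,f(x_k,u',\cdot)\rangle$.

The mean $A_k$ of $f(x_k,u_k,d(t))-f(x_k,u'(t),d'(t))$ over the period satisfies $\langle p_k,A_k\rangle\le0$. For $\Delta_k=z_k-x_k$, this gives $\langle\Delta_k,A_k\rangle\le2M\delta$. Also,
$$\Delta_{k+1}=\Delta_k+\tau(A_k-e_k+\vartheta_k),\qquad|\vartheta_k|\le L|\Delta_k|+C\tau(1+|p_k|).$$
Therefore $|\Delta_{k+1}|^2\le(1-\tau)|\Delta_k|^2+C\tau(\tau+\delta)$. Both $e_k$ and $z-x$ are $O(\sqrt{\tau+\delta})$, and we conclude as before. ∎

Taking the center of the current cell as the measurement gives the following consequence.

**Corollary 10.** *Consider the specifications whose curves stay in a fixed bounded workspace. Under Assumption 4, one uniform partition with $O(\varepsilon^{-3n/2})$ cells, read with a period of order $\varepsilon$, provides enough information to enforce all those that are $\varepsilon$-realizable. Under Assumption 5, $O(\varepsilon^{-n})$ cells suffice. The constants also depend on the workspace.*

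## V. Necessity of the requirements

### A. Bounded errors and uniform partitions

For $\gamma\in\{0,1\}$, consider the system
$$\dot z_1=-\tfrac1{30}\big(u\nu+\tfrac\gamma2\nu^2\big)+d_2,\qquad\dot z_2=-d_2,\qquad\dot z_3=\nu,\qquad\nu=d_1-\gamma u,\tag{9}$$
with $|u|\le1$, $|d_1|\le2$, $|d_2|\le1$ and $z(0)=0$. For $\gamma=1$ we have $u\nu+\nu^2/2=(d_1^2-u^2)/2$, so the dynamics are separated and Assumption 4 holds. For $\gamma=0$, the control changes the direction in which $d_1$ acts.

Let $J(z)=30(z_1+z_2)+|z_3|$ and consider the specification
$$J(z(t))\le R\quad\text{for all }t\in[0,1],\qquad R=C_0\varepsilon.\tag{10}$$
With a clock added to the state, this is a reach-avoid LTL formula.

It is $\varepsilon$-realizable for a suitable absolute constant $C_0$. To see this, let $\psi(z_3)=\sqrt{z_3^2+\varepsilon^2}$ and apply $u=\psi'(z_3)$ with period $\varepsilon^2$. Since $0\le\psi''\le1/\varepsilon$, the derivative of $30(z_1+z_2)+\psi(z_3)$ along (3) is
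$$(\psi'(z_3)-u)\nu-\tfrac\gamma2\nu^2+O(\varepsilon)\le C\varepsilon.$$
This function starts at $\varepsilon$ and dominates the Lipschitz function $J$, which proves the claim.

**Theorem 11.** *Let $\varepsilon$ be sufficiently small, and let a controller with sampling period $\tau$ enforce (10) on (9).*

*(i) Even with exact measurements, $\tau\le C\varepsilon^{2-\gamma}$.*

*(ii) If the controller tolerates all measurement errors up to $\delta$, then $\delta\le C\varepsilon^{2-\gamma/2}$.*

*(iii) If it only reads which cube $h(j+[0,1)^3)$, $j\in\mathbb Z^3$, contains the state, then*
$$\min(h,\varepsilon)\le C\varepsilon^{2-\gamma/2}\log(2+\varepsilon/\tau).$$

In particular, if $\tau$ is at least a fixed power of $\varepsilon$, then (iii) bounds $h$ by a multiple of $\varepsilon^{2-\gamma/2}\log(1/\varepsilon)$ as $\varepsilon\to0$.

*Proof.* The controller is deterministic, so we can construct a disturbance while knowing its responses. Any $\nu\in[-1,1]$ is available whatever the control. Set $r=8R$ and
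$$\Psi(z)=30(z_1+z_2)+\frac{z_3^2}{2r},\qquad\text{so that}\qquad\dot\Psi=\Big(\frac{z_3}r-u\Big)\nu-\frac\gamma2\nu^2.$$
The disturbance acts in rounds, during which $d_2=0$. Each round will increase $\Psi$ and change $z_3$ by at most $r/2$.

If a round ending by time $1$ had $r/2\le|z_3|\le r$, we would get $J\ge\Psi+r/4>R$. By induction, at the end of every such round,
$$|z_3|<r/2\qquad\text{and}\qquad0\le\Psi\le J\le R.\tag{11}$$

*Crossings.* Fix a length $0<\ell\le r/2$ and a duration $T\ge\max(\ell,4\gamma r)$, and put $\theta=\ell/r$. Let $p=z_3/r$ at the start of a round. An upward or downward *crossing* uses $\nu=\pm\ell/T$ for time $T$. Let $\bar u^\pm(t)$ be the mean of the resulting control over the first $t$ time units. The change of $\Psi$ is
$$\ell\big(\pm(p-\bar u^\pm(T))+\theta/2\big)-\gamma\ell^2/(2T),$$
and the last term is at most $\ell\theta/8$ in absolute value. One of the two crossings therefore increases $\Psi$ by at least $\ell^2/(8r)$, unless
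$$\bar u^+(T)>p+\theta/4\qquad\text{and}\qquad\bar u^-(T)<p-\theta/4.\tag{12}$$
In particular, this gain is available whenever the controller responds identically to both crossings.

*Proof of (i).* Take $\ell=r/2$ and $T=\max(\ell,4\gamma r)$. If $\tau\ge T$, the control is the same for both initial crossings, and one of them contradicts (11). Thus $\tau<4r$ when $\gamma=1$, and $\tau<r/2$ when $\gamma=0$. In the latter case, repeat crossings with $\ell=T=\tau$. They increase $\Psi$ at the average rate $\tau/(8r)$ or more, so (11) gives $\tau\le CR^2$.

For the other two parts, given $\ell$, let $T=2^K\tau$, where $K\ge1$ is the least integer with $T\ge\max(\ell,4\gamma r)$. By (i),
$$T\le2\max(\ell,4\gamma r,\tau)=O(R),\qquad K\le C\log(2+R/\tau).\tag{13}$$

*Proof of (ii).* Take $\ell=\min(\delta/2,r/2)$. Throughout each crossing, report the state at its start. The measurement error is at most $\delta$, and both crossings produce the same controls. Rounds completed by time $1$ last at least $1/3$ in total, so (11) gives $\ell^2\le24rRT$. By (13) and (i), $\ell\le CR^{2-\gamma/2}$. For small $R$ this forces $\ell=\delta/2$, which proves (ii).

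*Proof of (iii).* Take $\ell=\min(h,r/2)$. Every round will start at a sampling instant with $z_3\in h\mathbb Z$. A crossing preserves this property if $\ell=h$. If $\ell<h$, a successful crossing already contradicts (11).

We first prevent $z_1$ and $z_2$ from revealing anything during a round. If either is within $\ell/10$ of $h\mathbb Z$ before a round, insert a pause of duration $T$ with $\nu=0$. During the pause, use $d_2$ to add a number in $[0,\ell]$ to $z_1$ and subtract it from $z_2$, so that both end at distance at least $\ell/5$ from $h\mathbb Z$. Such a number exists because each coordinate excludes a set of measure at most $2\ell/5$. A pause leaves $\Psi$ unchanged.

All rounds will last at most $T$ and have $|\nu|\le\ell/T$, hence $|\dot z_1|\le\ell/(20T)$. The cells of $z_1$ and $z_2$ thus stay fixed during each round. Moreover, the rounds between two pauses last at least $2T$ in total. Rounds completed by time $1$ therefore last at least $1/3$ in total.

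If (12) fails, play a crossing that gains $\ell^2/(8r)$. Suppose that (12) holds. The first control of the round is chosen before the two crossings differ, so $\bar u^+(\tau)=\bar u^-(\tau)$. Consequently,
$$\bar u^+(T)-\bar u^+(\tau)>\theta/4\qquad\text{or}\qquad\bar u^-(\tau)-\bar u^-(T)>\theta/4.$$
Consider the first case; the second is symmetric. For some $t=2^j\tau$ with $0\le j<K$, we have $\bar u^+(2t)-\bar u^+(t)\ge\theta/(4K)$. The mean control on $[t,2t]$ then exceeds the mean control on $[0,t]$ by at least $\theta/(2K)$.

Let $\nu_0=\ell/(TK^\gamma)$. Play $\nu=\nu_0$ for time $t$ and then $\nu=-\nu_0$ for time $t$. This round returns $z_3$ to its initial value. Before time $2t$ it produces the same cells as the upward crossing, and hence the same controls. Since $\gamma\nu_0\le\theta/(4K)$, it increases $\Psi$ by at least
$$\frac{\nu_0t\theta}{2K}-\gamma\nu_0^2t\ \ge\ \frac{\nu_0t\theta}{4K}\ =\ 2t\cdot\frac{\ell^2}{8rTK^{1+\gamma}}.$$

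Every round thus increases $\Psi$ at the average rate $\ell^2/(8rTK^{1+\gamma})$ or more. By (11), $\ell^2\le24rRTK^{1+\gamma}$. For $\gamma=1$, (13) gives $\ell\le CR^{3/2}K$. For $\gamma=0$, it gives $\ell^2\le CR^2K\max(\ell,\tau)$, and (i) then yields $\ell\le CR^2K$. ∎

### B. Dependence on the disturbance set

Let $H\subset\mathbb R^2$ be a compact convex set with more than one point, and consider
$$\dot z=-z+d-u,\qquad u,d\in H,\qquad z(0)=0.\tag{14}$$
Its trajectories are bounded, so the vector field can be made bounded as in Section III-A. The specification is that $|z(t)|\le3\varepsilon$ for all $t\ge0$.

This specification is $\varepsilon$-realizable. A control maximizing $\langle z(k\tau_0),u\rangle$ gives $\frac12\frac d{dt}|z|^2\le-|z|^2+\varepsilon|z|+O(\tau_0)$ along (3). Hence $|z|\le2\varepsilon$ when $\tau_0$ is small enough.

**Theorem 12.** *For sufficiently small $\varepsilon$, any $(\tau,\delta)$-controller enforcing this specification on (14) satisfies*
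$$\tau\le C\varepsilon,\qquad\delta\le3\varepsilon,\qquad\delta\le\frac{C\varepsilon\log(1/\varepsilon)}{N_H(18\varepsilon)}.$$
*If $H$ is not a polygon, then also $\delta=o(\varepsilon)$ as $\varepsilon\to0$, uniformly in $\tau$.*

*Proof.* Let $\Omega$ be the set of all states visited in closed loop. It lies in the ball of radius $3\varepsilon$. Two constant disturbances at distance $\operatorname{diam}H$, applied during the first period, give $(1-e^{-\tau})\operatorname{diam}H\le6\varepsilon$. This proves the first bound.

Assume $\delta>0$. Take $z\in\Omega$, $v_\pm\in H$ and $s\in(0,1)$ with $s|v_+-v_-|\le2\delta$. Continue a history leading to $z$ with $d=v_+$ or with $d=v_-$, for a time $t$ such that $1-e^{-t}=s$. Reporting the midpoint of the two trajectories is admissible for both, so they receive the same controls. Hence there is $\bar u\in H$ with
$$z+s(v_\pm-\bar u-z)\in\Omega.\tag{15}$$
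Taking $s|v_+-v_-|=2\min(\delta,4\varepsilon)$ shows that $\delta\le3\varepsilon$.

Define the convex functions
$$\phi(p)=\max_{v\in H}\langle(1,p),v\rangle,\qquad\beta(p)=\sup_{z\in\Omega}\langle(1,p),z\rangle,$$
and regard $\phi''$ and $\beta''$ as measures. The total mass of $\beta''$ is at most $6\varepsilon$. For $I=[p-\rho,p+\rho]\subseteq[-1,1]$, put $\ell=\phi''(I)$, and call $I$ *heavy* if $2\rho\ell\ge18\varepsilon$. We claim that every heavy interval satisfies
$$\beta''\big((p-3\rho,p+3\rho)\big)\ge\delta/3.\tag{16}$$

Choose maximizers $v_\pm$ for $\phi(p\pm\rho)$ whose second components differ by $\ell$. By maximality, their first components differ by at most $\ell$. Since $\ell\ge9\varepsilon>\delta$, we can use (15) with $s=\delta/\ell$. Pair its two points with $(1,p\pm3\rho)$, add, and take the supremum over $z$:
$$\begin{aligned}\beta(p+3\rho)+\beta(p-3\rho)-2\beta(p)&\ge s\big(\phi(p+\rho)+\phi(p-\rho)-2\phi(p)+2\rho\ell-9\varepsilon\big)\\&\ge s\rho\ell=\delta\rho.\end{aligned}$$
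The left side is at most $3\rho$ times the mass in (16), which proves the claim.

Now bisect $[-1,1]$ repeatedly, stopping at intervals that are not heavy. At each depth the tripled open intervals overlap at most three times, so (16) allows at most $54\varepsilon/\delta$ heavy intervals. A heavy interval has length at least $18\varepsilon/\operatorname{diam}H$, so there are $O(\log(1/\varepsilon))$ depths. The process thus ends with $O((\varepsilon/\delta)\log(1/\varepsilon))$ intervals.

On each final interval, a maximizer at one endpoint is within $18\varepsilon$ of optimal throughout. Collect these maximizers for the four rotations of the coordinates by multiples of $\pi/2$. Their convex hull is within $18\varepsilon$ of $H$, which proves the third bound.

Finally, suppose that $H$ is not a polygon. For one of the four rotations, $\phi''$ has infinite support in $[-1,1]$. For any $j$, there are then $j$ intervals of positive length and positive mass whose triples are disjoint. They are all heavy for small $\varepsilon$, and (16) gives $\delta\le18\varepsilon/j$. ∎

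Theorem 11 with $\gamma=0$ and $\gamma=1$ shows that cases (i) and (ii) of Theorem 9 are sharp. Theorem 12 with a polygon shows that case (iii) is sharp. For any planar $H$ with more than one point, it also matches case (iv), up to a logarithmic factor and the constant in the argument of $N_H$.

**Corollary 13.** *Let $H$ be a planar compact convex set. Then $H$ is a polygon if and only if, for every system $\dot z=g(z,u)+d$, $d\in H$, of the form (2), a sampling period and an error proportional to $\varepsilon$ suffice for all $\varepsilon$-realizable specifications.*

*Proof.* Combine Theorem 9(iii) with the last statement of Theorem 12. ∎

## VI. Application to non-holonomic motion planning

The case study of [1] is the unicycle
$$\dot z_1=v\cos z_3+d_1,\qquad\dot z_2=v\sin z_3+d_2,\qquad\dot z_3=\omega+d_3,$$
with control $(v,\omega)$ and $|d_i|\le\bar d_i$, where $\bar d=(0.05,0.05,0.03)$. We regard the heading as a real variable, since small errors and short periods allow its measurements to be unwrapped.

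### A. Disturbance filter

Assumption 5 holds with $H=\mathcal D$, and the selection of Lemma 6 is explicit. Take
$$W=\varepsilon\mathcal D,\qquad V_i(\hat a)=\bar d_i\operatorname{sign}(\hat a_i),\qquad\delta\le0.03\,\varepsilon.$$
If component $i$ of $Q_W(a)$ is nonzero, then $|a_i|>\varepsilon\bar d_i\ge\delta$, so $\hat a_i$ has the sign of $a_i$. The left side of (6) is therefore zero. The filter needs only one sign test and one dead zone per coordinate.

### B. Choice of the partition and sampling period

In [1], the sampling period is proportional to the cell size $h$. Theorem 9(iii) supports this scaling for box disturbances. If all three coordinates are partitioned with mesh $h$, and the period is proportional to $h$, then every specification realizable with margin $Ch$ can be enforced from the cell sequence alone. For a margin $\varepsilon$, the controller reads a partition with $O(\varepsilon^{-3})$ cells, compared with order $\varepsilon^{-6}$ for cells of width $\varepsilon^2$.

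If $(d_1,d_2)$ ranges over a disk, or if a slip term proportional to $|v|$ is added, Assumption 4 still holds. The guaranteed margin is then $Ch^{2/3}$, which corresponds to $O(\varepsilon^{-9/2})$ cells. We do not claim that the unicycle itself attains this worst-case rate.

### C. Final comments

These results concern the information that a controller needs at run time. The ideal controller must still be synthesized, for instance on a finer abstraction, and the interface stores real-valued variables. We therefore make no claim about the cost of synthesis or the termination of the refinement algorithm in [1]. Conversely, the lower bounds allow arbitrary memory and computation, so they also apply to memoryless symbolic controllers that use the same measurements.

## VII. Conclusion

We determined the worst-case sampling period and measurement precision needed to preserve all specifications realizable with margin $\varepsilon$, in three classes of bounded Lipschitz systems. The precision is of order $\varepsilon^2$ in general, $\varepsilon^{3/2}$ when the control only rescales finitely many disturbance sets, and $\varepsilon$ in the non-degenerate polytopic case. In the last two classes, a period of order $\varepsilon$ suffices, and one interface serves all specifications.

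Two questions remain. The first is the exact rate for a given disturbance set of dimension three or more. The second is whether non-uniform partitions into convex cells can provide the same information with substantially fewer cells.
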